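# A Distribution-Free Lower Bound for Maximum Likelihood Learning in Overrealizable Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** We bound from below the asymptotic generalization error of the maximum likelihood estimator in three-layer perceptrons with an odd analytic sigmoid and bounded weights. The bounds hold for every input density of bounded support. Suppose that the model has $S$ parameters and $K$ more hidden units than a target that is regular in its own model. If there is one output, or if the output weights of the target do not span the output space, the error is asymptotically at least $(S-2K)\sigma^2/N$. For one output, the best coefficient over all input densities lies between $S-2K$ and $S$. For a constant target and proportionally growing layers, the coefficient exceeds $S$ by a factor bounded away from one. The proof rests on the Borsuk–Ulam theorem.

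## I. INTRODUCTION

In a regular regression model with $S$ parameters, noise variance $\sigma^2$ and $N$ data, the maximum likelihood estimator (MLE) has generalization error $\sigma^2S/N$ to first order. A neural network is not regular when the target is *overrealizable*, that is, when fewer hidden units suffice. Fukumizu [1] calculated the error of linear neural networks at the zero target and found it larger than the regular value. He asked how more general networks behave, and extended the linear calculation to targets of any rank in [2].

For sigmoidal networks with unbounded weights, the likelihood ratio diverges with $N$ ([3], [4]). With bounded weights the error is $\mu\sigma^2/N+o(1/N)$, where $\mu$ is the mean squared supremum of a Gaussian process ([5]; see also [6]). This process depends on the input distribution, and these results do not compare $\mu$ with $S$.

There are reasons to suspect that $\mu$ could be far below $S$. A narrow cone of any dimension has $\mu$ close to one ([7]). Sigmoids with small weights are almost linear, so many units can almost collapse into one. Bayes learning does profit from redundancy: with $L$ inputs and $K$ redundant units, its coefficient in the same normalization is at most $S-K(L+1)$ ([8]).

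We show that the MLE obtains almost no such profit. Consider an odd analytic sigmoid, bounded weights, an input density of bounded support, and a target that is regular in its own model.

- If there is one output, or the output weights of the target do not span the output space, then $\mu\ge S-2K$. For the other targets we prove a weaker bound (Theorem 1).
- For one output, the infimum of $\mu$ over input densities is at most $S$, and it can equal $S-2K$ (Theorem 2).
- With many inputs and outputs, the strict inequality $\mu>S$ found in [1] holds for every input density, in an explicit range of sizes (Corollaries 1 and 2).

Theorem 3 gives a counterpart for finite samples.

The idea is to place the input weights of the redundant units on spheres of different radii. The units then never cancel, and their weighted sums form an odd image of a sphere of dimension $KL-1$. Such a set fits noise at least as well as a linear space of dimension $KL$. This last fact is an averaged form of the waist inequalities of Gromov [9] (see also [10]), and we give a short proof from Gordon's inequality [11]. The Borsuk–Ulam theorem has also long been used for lower bounds in nonlinear approximation ([12]). The device of taking differences of paired units, used for interpolation in [13], would give only about $KL/2$.

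## II. STATISTICAL PRELIMINARIES

### A. Three-layer perceptrons

The model has $L$ inputs, $H$ hidden units and $M$ outputs:

$$f(x;\theta)=c+\sum_{j=1}^H v_j\,\varphi(w_j\cdot x+b_j),\qquad c,v_j\in\mathbb R^M,\quad w_j\in\mathbb R^L. \t{}\tag{1}$$

It has $S=H(L+M+1)+M$ parameters, which range over $\Theta=[-R,R]^S$ for an arbitrary $R>0$. Throughout, $\varphi$ is odd and real analytic on $\mathbb R$, $\varphi'(0)\ne0$, and $\varphi(t)$ and $t\varphi'(t)$ are bounded. Examples are $\tanh$, $\arctan$ and the error function.

The data are $N$ independent pairs $(x,\,f_0(x)+\varepsilon)$. The input has a density $q$ of bounded support, and the noise $\varepsilon\sim N(0,\sigma^2I_M)$ is independent of it. The MLE $\hat\theta$ minimizes the sum of squared errors over $\Theta$, and

$$E_{gen}=\mathbb E\int\|f(x;\hat\theta)-f_0(x)\|^2q(x)\,dx. \tag{2}$$

The target $f_0$ has the form (1) with $H_0<H$ units. Its input weight vectors are nonzero, and all its parameters lie in $(-R,R)$. We use the following notation.

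- $K=H-H_0$ is the number of redundant units.
- $T$ is the span of the partial derivatives of the $H_0$-unit model at the target.
- $S_0=\dim T$ is the rank of the Fisher information of that smaller model.
- $m$ is the dimension of the span of the target's output weights $v_1,\dots,v_{H_0}$.

The target is *regular in its own model* if $S_0=H_0(L+M+1)+M$, or equivalently

$$S=S_0+K(L+M+1). \tag{3}$$

For $\tanh$ this holds for every irreducible network ([14]). A constant target has $H_0=m=0$ and satisfies (3).

An analytic function that vanishes on a set of positive measure vanishes everywhere. Thus linear relations in $L^2(q)$ among our functions are identities on $\mathbb R^L$, and $S_0$ does not depend on $q$.

### B. Generalization error – singular cases –

Let $Z$ be the centered Gaussian process on $\mathbb R^M\otimes L^2(q)$ whose covariance is the inner product. An expected supremum means the supremum of the expected maxima over finite subsets. For a finite-dimensional subspace $E$, put

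$$Q(E)=\max\{Z(h)^2: h\in E,\ \|h\|\le1\}.$$

Then $Q$ increases with $E$, is additive over orthogonal sums, and has mean $\dim E$.

Let $\mathcal D$ be the set of limits of $(f(\cdot;\theta)-f_0)/\|f(\cdot;\theta)-f_0\|$ along sequences in $\Theta$ on which the denominator is positive and tends to zero.

**Proposition 1 ([5], Main Theorems 6.1 and 6.4).** *The limit $\mu=\lim_{N\to\infty} NE_{gen}/\sigma^2$ exists and is finite, and*

$$\mu=\mathbb E\sup_{h\in\mathcal D}\max\{Z(h),0\}^2. \tag{4}$$

*The set $\mathcal D$ is a finite union of families $\{\psi(\cdot,u)/\|\psi(\cdot,u)\|:u\in[0,1]^{S-1}\}$. Each $\psi$ is analytic in $(x,u)$ for $u$ near the cube, and $\psi(\cdot,u)\not\equiv0$.*

The hypotheses of [5] hold because $\Theta$ is a cube, the inputs are bounded, the noise is Gaussian, and $f$ is analytic. In the resolution coordinates used there, $f-f_0$ is a monomial times an analytic function. The functions $\psi$ are the restrictions of the latter to the faces where the monomial vanishes. This factorization is an identity in $x$, so the same functions $\psi$ serve for every $q$. We need them only in Theorem 2.

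### C. Odd families of functions

The first lemma builds on the familiar linear independence of sigmoidal units (cf. [15]).

**Lemma 1.** *Let $U\subset L^2(q)$ have finite dimension. There are distinct $r_1,\dots,r_K\in(0,R)$ such that, for all unit vectors $z_1,\dots,z_K\in\mathbb R^L$, the functions*

$$F_i(z_i)=\varphi(r_i\,z_i\cdot x),\qquad 1\le i\le K,$$

*are linearly independent modulo $U$.*

*Proof.* Take one function $\varphi(w\cdot x)$ for each pair $\pm w\neq0$. Suppose that $\sum_i a_i\varphi(w_i\cdot x)=0$ with all $a_i\neq0$. Choose $\xi$ such that the numbers $|w_i\cdot\xi|$ are distinct and nonzero, and expand in $t$ at $x=t\xi$. Since $\varphi$ is not a polynomial, $\sum_i a_i(w_i\cdot\xi)^k=0$ for infinitely many $k$. This is impossible, because the term with the largest $|w_i\cdot\xi|$ dominates. Hence the functions are independent.

The intersection of their span with $U$ has finite dimension, so it lies in the span of finitely many of them. Choose distinct radii that avoid the norms of those finitely many weights. ∎

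**Lemma 2.** *Let $F$ be a continuous odd map from the unit sphere of $\mathbb R^n$ to the unit sphere of a Hilbert space. Let $Z$ be the centered Gaussian process on that space whose covariance is the inner product. Then*

$$\mathbb E\sup_z Z(F(z))^2\ge n. \tag{5}$$

*Proof.* First let the space be $\mathbb R^p$. Put $\rho(g)=\max_z\langle g,F(z)\rangle$, which is nonnegative because $F$ is odd. For an integer $k\ge2$, consider the map

$$(y_1,\dots,y_k)\mapsto\bigl(|y_1|F(y_1/|y_1|),\dots,|y_k|F(y_k/|y_k|)\bigr),$$

where a block is zero if $y_i=0$. It is continuous and odd, and it sends the unit sphere of $\mathbb R^{kn}$ onto a compact subset $A$ of the unit sphere of $\mathbb R^{kp}$. By the Borsuk–Ulam theorem, every linear map $\mathbb R^{kp}\to\mathbb R^{kn-1}$ has a zero on $A$.

Let $G$ be a standard Gaussian matrix with $d$ rows and let $g$ be a standard Gaussian vector. Gordon's inequality ([11], Corollary 1.2) states that, for a compact set $A$ of unit vectors,

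$$\mathbb E\min_{a\in A}|Ga|\ \ge\ \mathbb E\chi_d-\mathbb E\max_{a\in A}\langle g,a\rangle .$$

For $d=kn-1$ the left side is zero. Write $g=(g_1,\dots,g_k)$. The maximum on the right equals $(\sum_i\rho(g_i)^2)^{1/2}$, and $\mathbb E\chi_d\ge\sqrt{d-1}$. Jensen's inequality therefore gives

$$k\,\mathbb E\rho(g_1)^2\ge kn-2 .$$

Dividing by $k$ and letting $k\to\infty$ proves (5) in finite dimension.

In general, compactness gives a finite-rank orthogonal projection $P$ with $\|PF(z)\|\ge1-\eta$ for all $z$. Condition on the restriction of $Z$ to the range of $P$. Jensen's inequality and the finite-dimensional case, applied to $PF/\|PF\|$, give

$$\mathbb E\sup_z Z(F(z))^2\ge\mathbb E\sup_z Z(PF(z))^2\ge(1-\eta)^2n .$$

Let $\eta\to0$. ∎

We also need a standard dimension count.

**Lemma 3.** *Let $\Omega$ be an analytic manifold of dimension $d$. Let $\psi$ be a real analytic function on $\mathbb R^L\times\Omega$ with $\psi(\cdot,u)\not\equiv0$ for all $u$. If $n>d$, then for almost every $(x_1,\dots,x_n)$ no function $\psi(\cdot,u)$ vanishes at all the points $x_\nu$.*

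*Proof.* At each zero of $\psi$, some derivative $\partial_x^\alpha\psi$ vanishes while its $x$-gradient does not. The solutions $(x_1,\dots,x_n,u)$ are therefore covered by countably many manifolds of dimension $nL+d-n<nL$. Their projections to $\mathbb R^{nL}$ have measure zero. ∎

## III. GENERALIZATION ERROR IN OVERREALIZABLE CASES

### A. General results

Let $\Delta_J(L,M)$ be the expected sum of the $J$ largest squared singular values of an $M\times L$ standard Gaussian matrix, with $\Delta_0=0$. By [1], this is the error coefficient of a linear network with $J$ hidden units at the zero target.

**Theorem 1.** *In the setting of II.A, the following bounds hold for every $q$.*

*(a) For every target,*

$$\mu\ge S_0+K\max(L,M).$$

*(b) If $m<M$ and $M'=M-m-1$, then for every integer $0\le J\le\min(K,L,M')$,*

$$\mu\ \ge\ S_0+K(L+M-1)+\bigl\{\Delta_J(L,M')-J(L+M')\bigr\}. \tag{6}$$

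*In particular, if the target is regular in its own model and either $M=1$ or $m<M$, then*

$$\mu\ge S-2K. \tag{7}$$

The condition $m<M$ is automatic when $H_0<M$. In (7) each redundant unit is charged for its $M$ output weights and for the $L-1$ coordinates of its input direction. Only the length of its input weight vector and its bias are not charged.

*Proof.* We first find subspaces whose unit vectors belong to $\mathcal D$.

For the units of the target, write $\varphi_j=\varphi(w_j\cdot x+b_j)$ and $\varphi_j'=\varphi'(w_j\cdot x+b_j)$. Define

$$U_0=\operatorname{span}\{1,\varphi_j\},\qquad U_1=U_0+\operatorname{span}\{\varphi_j',\,x_k\varphi_j'\},\qquad \mathcal L=\operatorname{span}\{x_1,\dots,x_L\}.$$

Then $T\subset\mathbb R^M\otimes U_1$. A function in $U_1$ is bounded on every ray from the origin that is orthogonal to none of the $w_j$. Hence $U_1\cap\mathcal L=0$. Apply Lemma 1 with $U=U_1+\mathcal L$.

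Put $K'=K-J$. For unit vectors $z=(z_1,\dots,z_{K'})$ and a $J$-dimensional subspace $\Lambda\subset\mathcal L$, let

$$B(z)=\operatorname{span}\{F_i(z_i):i\le K'\},\qquad E(z,\Lambda)=T+\mathbb R^M\otimes\bigl(B(z)+\Lambda\bigr). \tag{8}$$

These sums are direct.

Take a basis $\ell_1\cdot x,\dots,\ell_J\cdot x$ of $\Lambda$, and write an element of $E(z,\Lambda)$ as

$$h=t+\sum_i a_i\otimes F_i(z_i)+\sum_j a_j'\otimes(\ell_j\cdot x),\qquad t\in T.$$

For small $s>0$, choose the parameters as follows.

- Move the target's parameters by $s$ times a direction whose derivative is $t$.
- Give $K'$ redundant units the input weights $r_iz_i$ and the output weights $sa_i$.
- Give the other $J$ redundant units the input weights $\sqrt s\,\ell_j$ and the output weights $\sqrt s\,a_j'/\varphi'(0)$.
- Set the biases of the redundant units to zero.

This parameter lies in $\Theta$, and $f-f_0=sh+o(s)$ uniformly on the support of $q$. Thus every unit vector of $E(z,\Lambda)$ is in $\mathcal D$. By (4),

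$$\mu\ge\mathbb E\,Q(E(z,\Lambda)) \tag{9}$$

whenever $z$ and $\Lambda$ are chosen measurably from $Z$ and $z$ takes finitely many values.

For $y=(y_1,\dots,y_{K'})\in\mathbb R^{K'L}$, define

$$\Psi(y)=\sum_{i=1}^{K'}|y_i|\,F_i(y_i/|y_i|), \tag{10}$$

omitting the terms with $y_i=0$. This map is continuous and odd. Each of its values lies in some $B(z)$, and $\Psi(y)\notin U$ unless $y=0$.

(a) Take $J=0$. A fixed $z$ in (9) gives $\mu\ge S_0+KM$. Next, fix a unit vector $e\in\mathbb R^M$. The map $(t,y)\mapsto t+e\otimes\Psi(y)$ is continuous and odd, and it has no zero on the unit sphere of $T\times\mathbb R^{KL}$. Its normalized values form a symmetric subset of $\mathcal D$. Lemma 2 and (4) give $\mu\ge S_0+KL$.

(b) Let $V$ be the span of the target's output weights. Choose an orthogonal decomposition

$$\mathbb R^M=\mathbb Re\oplus V'\oplus V,\qquad |e|=1,\quad\dim V'=M'.$$

The derivatives with respect to $w_j$ and $b_j$ take values in $V$. Therefore

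$$T=(V^\perp\otimes U_0)\oplus T_V\quad\text{with}\quad T_V\subset V\otimes U_1.$$

With $d_0=\dim U_0$, we have $S_0=(M'+1)d_0+\dim T_V$.

Put $A(z)=U_0+B(z)$. Then $E(z,\Lambda)$ contains the orthogonal sum of

$$E_1=e\otimes A(z),\qquad E_2=V'\otimes(A(z)+\Lambda),\qquad E_3=T_V+V\otimes(B(z)+\Lambda).$$

The restrictions of $Z$ to functions with values in $\mathbb Re$, $V'$ and $V$ are independent. We use them in this order.

First apply Lemma 2 to the normalization of $(t,y)\mapsto e\otimes(t+\Psi(y))$ on the unit sphere of $U_0\times\mathbb R^{K'L}$. Given $\eta>0$, it allows us to choose $z$ from a finite set, using only the first restriction of $Z$, so that

$$\mathbb EQ(E_1)\ge d_0+K'L-\eta. \tag{11}$$

Next, project $\mathcal L$ onto the orthogonal complement of $A(z)$. Since $\mathcal L\cap A(z)=0$, the image $\mathcal L_z$ has dimension $L$. Given $z$, the restriction of $Z$ to $V'\otimes\mathcal L_z$ is a standard Gaussian $M'\times L$ matrix. Choose $\Lambda$ so that its image in $\mathcal L_z$ is spanned by the first $J$ right singular vectors of this matrix. Then

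$$\mathbb EQ(E_2)=M'(d_0+K')+\Delta_J(L,M'). \tag{12}$$

Finally, the third restriction of $Z$ is independent of $(z,\Lambda)$, so

$$\mathbb EQ(E_3)=\dim E_3=\dim T_V+mK. \tag{13}$$

Adding (11)–(13) and using (9), we obtain

$$\mu\ge S_0+(K-J)(L+M')+mK+\Delta_J(L,M')-\eta .$$

Since $M'+m=M-1$, letting $\eta\to0$ gives (6).

By (3), inequality (7) is (a) when $M=1$, and it is (b) with $J=0$ when $m<M$. ∎

Part (a) needs only Proposition 1, the finite dimension of $T$, and a density for the inputs of the redundant units. It therefore also holds for a deeper sigmoidal network whose last hidden layer has $K$ extra units. In that case $L$ is the width of the preceding layer, and we assume that the outputs of that layer in the target network have a joint density.

### B. Networks with one output unit

For one output, the parameter count is the best possible distribution-free bound up to $2K$. Note that $2K/S<2/(L+2)$, whatever the number of hidden units.

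**Theorem 2.** *Let $M=1$, and let the target be regular in its own model. Then*

$$S-2K\ \le\ \inf_q\mu\ \le\ S, \tag{14}$$

*where $q$ ranges over densities of bounded support. For $\varphi=\tanh$, $H=1$ and a constant target, the infimum equals $S-2K$.*

*Proof.* The lower bound is (7). Both upper bounds come from the following observation.

Suppose that, for densities $q_\eta$, the set $\mathcal D$ is covered by finitely many families $h^0(u)+h^1(u)$. The index sets are compact subsets of Euclidean spaces and do not depend on $\eta$. Suppose that all $h^0(u)$ lie in one space of dimension $n$, and that the norm and the Lipschitz constant of $h^1$ are $O(\eta)$. Then $\|h^0(u)\|\le1+O(\eta)$ for the members of $\mathcal D$. Dudley's entropy bound and Gaussian concentration ([16]) give $\mathbb E\sup_uZ(h^1(u))^2=O(\eta^2)$. By (4) and Minkowski's inequality,

$$\sqrt\mu\le\sqrt n+O(\eta). \tag{15}$$

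Now take the functions $\psi$ of Proposition 1. By Lemma 3, there are distinct points $x_1,\dots,x_S$ such that no $\psi(\cdot,u)$ vanishes at all of them. By compactness, $\sum_\nu\psi(x_\nu,u)^2$ is bounded away from zero.

Let $q_\eta$ be uniform on the union of the balls of radius $\eta$ around these points. Let $\psi^0(\cdot,u)$ be the step function equal to $\psi(x_\nu,u)$ on the $\nu$th ball. Both $\psi-\psi^0$ and its $u$-gradient are uniformly $O(\eta)$ on the balls. For small $\eta$, the norm $\|\psi(\cdot,u)\|$ is bounded below and has bounded gradient. Thus (15) applies with $h^0=\psi^0/\|\psi\|$ and $n=S$.

For the last assertion, let $q_\eta$ be uniform on $|x|\le\eta$, and write $w=rz$ with $|z|=1$. Every $f-f_0$ is a linear combination of $1$ and

$$p(x)=\frac{z\cdot x}{\eta\,\varphi'(b)}\int_0^1\varphi'(b+t\,r\,z\cdot x)\,dt=\frac{z\cdot x}{\eta}+O(\eta).$$

The derivatives of the remainder in $(z,r,b)$ are also $O(\eta)$. The functions $\cos\omega+p\sin\omega$ form a compact family with norms bounded below, and their normalizations cover $\mathcal D$. Hence (15) applies to the space of affine functions, with $n=L+1=S-2$. ∎

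Thus the literal statement that overrealizable targets are always worse than regular ones fails for sigmoidal networks. For one output, it fails by at most two parameters for each redundant unit.

### C. Large scale networks

With many inputs and outputs, the term in braces in (6) can outweigh the deficit $2K$.

**Corollary 1.** *Let the target be regular in its own model. Put $M'=M-m-1$, and assume that $n=\min(L,M')\ge8$. Then, for every $q$,*

$$\mu\ge S-2K+\tfrac12\min(K,\lfloor n/8\rfloor)\sqrt{LM'} . \tag{16}$$

*In particular, $\mu>S$ whenever $K<\frac14\lfloor n/8\rfloor\sqrt{LM'}$.*

*Proof.* Since $\Delta_J$ is symmetric in its arguments, we may estimate it assuming $M'\le L$. The singular values of the Gaussian matrix are distributed as those of an $M'\times M'$ lower bidiagonal matrix $C$ with independent entries $C_{ii}\sim\chi_{L-i+1}$ and $C_{i+1,i}\sim\chi_{M'-i}$ ([17]). Hence

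$$\mathbb E(C^TC)_{ii}=L+M'-2i+1,\qquad \mathbb E(C^TC)_{i,i+1}\ge\sqrt{(L-i-1)(M'-i-1)} .$$

The sum of the $J$ largest eigenvalues of $C^TC$ is at least its trace on the span of the vectors $(e_{2k-1}+e_{2k})/\sqrt2$, $1\le k\le J$. For $J\le n/8$, this gives

$$\Delta_J(L,M')-J(L+M')\ge J\Bigl\{\sqrt{(L-2J)(M'-2J)}-2J\Bigr\}\ge\tfrac12J\sqrt{LM'} .$$

Insert $J=\min(K,\lfloor n/8\rfloor)$ into (6) to obtain (16). The last assertion follows because $\sqrt{LM'}\ge8$. ∎

We next let all layers grow in proportion, as in [1]. The limit $N\to\infty$ that defines $\mu$ is taken first.

**Corollary 2.** *Let the target be constant. Let $L,M,H\to\infty$ with*

$$\frac{\min(L,M)}{\max(L,M)}\to\alpha\in(0,1],\qquad \frac{H}{\min(L,M)}\to\beta\in(0,\infty).$$

*Put*

$$p_\alpha(t)=\frac2\pi\,\frac{\sqrt{1-t^2}}{1+\alpha+2\sqrt\alpha\,t},$$

*and let $\tau$ be the least number in $[0,1)$ with $\int_\tau^1p_\alpha(t)\,dt\le\beta$. Then, for arbitrary sequences of input densities and weight bounds,*

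$$\liminf\frac{\mu}{S}\ \ge\ 1+\frac{2\sqrt\alpha}{\beta(1+\alpha)}\int_\tau^1t\,p_\alpha(t)\,dt\ >\ 1. \tag{17}$$

*Proof.* Here $K=H$ and $M'=M-1$. Let $n=\min(L,M')$, and write the $n$ squared singular values as $L+M'+2\sqrt{LM'}\,t_i$. By the Marchenko–Pastur theorem [18], the empirical distribution of the $t_i$ converges in probability to the density $p_\alpha$ on $[-1,1]$.

Fix $\tau'\in(\tau,1)$ and take $J=\lfloor n\int_{\tau'}^1p_\alpha(t)\,dt\rfloor$. This is admissible in (6) for large sizes. The $t_i$ are bounded below, so Fatou's lemma gives

$$\Delta_J(L,M')-J(L+M')\ge 2n\sqrt{LM'}\Bigl\{\int_{\tau'}^1t\,p_\alpha(t)\,dt-o(1)\Bigr\}.$$

Divide (6) by $S\sim H(L+M)$, note that $2K/S\to0$, and let $\tau'\downarrow\tau$. ∎

For $\alpha=1$, the right side of (17) tends to $2$ as $\beta\to0$. The conclusion for all $\beta$ does not follow just from the fact that small sigmoidal units imitate linear ones. That argument yields at most $M(L+1)$, however many units there are.

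## IV. LEARNING FROM A FINITE SAMPLE

As pointed out in [1], asymptotic formulas may require very many data when weights are small. The topological argument already applies once $N\ge KL$.

In this section the output weights and the output bias are unrestricted. The hidden weights may still be bounded by $R$. Since the minimum need not be attained, a *least squares fit* $(\hat y^{(\nu)})_{\nu\le N}$ means a nearest point to the observed outputs in the closure of the set of attainable outputs.

**Theorem 3.** *For every target as in II.A, every input density $q$ and every $N\ge KL$, a least squares fit satisfies*

$$\mathbb E\,\frac1N\sum_{\nu=1}^N\|y^{(\nu)}-\hat y^{(\nu)}\|^2\le\sigma^2M-\frac{\sigma^2}{N}K(L+M-1). \tag{18}$$

*If the target is constant, its error at the training inputs satisfies*

$$\mathbb E\,\frac1N\sum_{\nu=1}^N\|\hat y^{(\nu)}-f_0(x^{(\nu)})\|^2\ge\frac{\sigma^2}{N}K(L+M-1). \tag{19}$$

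*Proof.* Apply Lemma 1 with $U=0$. The functions $\sum_{i=1}^Ka_iF_i(z_i)$, with $|a|=|z_i|=1$, are nonzero. They are indexed analytically by a manifold of dimension

$$(K-1)+K(L-1)=KL-1.$$

By Lemma 3, almost surely none of them vanishes at all the training inputs. Condition on such inputs, and identify functions with their vectors of values in $\mathbb R^N$. Take $K'=K$ in (8) and (10). Then each $B(z)$ has dimension $K$, and $\Psi$ has no zero on the unit sphere of $\mathbb R^{KL}$.

Let $g_1,\dots,g_M\in\mathbb R^N$ be the noise vectors of the $M$ outputs, divided by $\sigma$. Choose $z$ to maximize the squared projection of $g_1$ on $B(z)$. By Lemma 2, this squared projection has mean at least $KL$. The other $M-1$ vectors are independent of $z$, so each of their squared projections has mean $K$.

The attainable outputs include $f_0+\mathbb R^M\otimes B(z)$. The expected residual sum of squares is therefore at most $\sigma^2\{NM-KL-K(M-1)\}$, which is (18).

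If $f_0$ is constant, the attainable values of $f-f_0$ form a cone. A nearest point $p$ of a closed cone to a vector $g$ satisfies $\langle g-p,p\rangle=0$, and hence $|p|^2=|g|^2-|g-p|^2$. Thus (19) follows from (18). ∎

## V. CONCLUDING REMARKS

For three-layer networks with an odd analytic sigmoid, under the conditions of (7), no input density and no weight bound saves the MLE more than two parameters for each redundant unit. For one output this bound is optimal up to $2K$. In the ranges of Corollaries 1 and 2, the excess error found in [1] for linear networks persists for every input density. The contrast with Bayes learning is large: for one output and a constant target, the coefficient of the MLE is at least $HL+1$, while the Bayes coefficient is at most $H+1$.

Several cases remain open. When $M\ge2$ and the target's output weights span $\mathbb R^M$, our asymptotic bound is only Theorem 1(a). The proof relies on oddness, and it does not cover redundant units in the inner layers of a deep network. The results also concern the global least squares solution, and do not address the learning dynamics observed in [1].
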